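# Which powers can be used in iterative schemes for equilibrium problems and asymptotically k-strict pseudo-contractions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard iterations for asymptotically nonexpansive mappings and asymptotically $k$-strict pseudo-contractions use $m$-th powers in the $m$-th cycle. We study general exponents $p_m$ in Hilbert spaces.

For one asymptotically nonexpansive mapping with a fixed point, under a summability condition on its constants, the modified Mann iteration with $0<\alpha_n<1$ always converges weakly to a fixed point if and only if $\sum\alpha_n(1-\alpha_n)|1-\lambda^{p_n}|^2=\infty$ for every unimodular $\lambda\ne1$.

An equilibrium step changes the answer. Let $p_m\to\infty$. If the scheme of Kumam, Petrot and Wangkeeree converges weakly for all admissible data, then a fixed positive integer is a combination, with bounded integer coefficients, of every sufficiently late block of exponents of some fixed length. The converse holds when such blocks are coprime. The residuals always tend to zero exactly when that integer can be taken to be $1$. For bounded solution sets, their shrinking projection method always converges to the nearest solution exactly when $\{p_m\}$ is not rigid. For their CQ method we give a sufficient condition. With prime exponents, both hybrid methods converge, while the Mann-type equilibrium scheme can diverge weakly.

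*MSC:* 47H09, 47H10.

*Keywords:* Asymptotically $k$-strict pseudo-contraction; Equilibrium problem; Modified Mann iteration; Hybrid method; Rigidity sequence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem of a bifunction $\phi:C\times C\to\mathbb R$ has the solution set
$$EP(\phi)=\{x\in C:\phi(x,y)\ge0\text{ for all }y\in C\}.$$
Following Qihou [1], a mapping $T:C\to C$ is an *asymptotically $k$-strict pseudo-contraction*, where $0\le k<1$, if there are numbers $1\le k_n\to1$ with
$$\|T^nx-T^ny\|^2\le k_n^2\|x-y\|^2+k\|(I-T^n)x-(I-T^n)y\|^2\tag{1.1}$$
for all $x,y\in C$ and $n\ge1$. The case $k=0$ gives the asymptotically nonexpansive mappings of Goebel and Kirk [2]. We write $F(T)$ for the fixed point set.

For $k=0$, Schu [3] proved weak convergence of
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T^{p_n}x_n\tag{S}$$
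when $p_n=n$, $\sum(k_n-1)<\infty$, and the weights stay away from $0$ and $1$. Other exponents are of interest for two reasons: sparse ones weaken the summability requirement, and slowly growing ones make the steps cheaper. Bruck, Kuczumow and Reich [4] allowed exponents for which the set $\{n:p_{n+1}=p_n+1\}$ has bounded gaps; see also Kozlowski [5]. These Banach space results are the closest that we know. They use consecutive powers to obtain $x_n-Tx_n\to0$.

Building on [6, 7], Kumam, Petrot and Wangkeeree [8] treated a finite family together with an equilibrium problem. We state their three schemes for a general *schedule*, meaning a sequence of positive integers $p_m\to\infty$. Write $n=(h(n)-1)N+i(n)$ with $1\le i(n)\le N$, and let $S_r$ be the resolvent of $\phi$. Fix $a\in H$, put $x_1=P_Ca$, and set
$$u_n=S_{r_n}x_n,\qquad y_n=\alpha_nu_n+(1-\alpha_n)T_{i(n)}^{p_{h(n)}}u_n.$$
With $F=\bigcap_iF(T_i)\cap EP(\phi)$, put
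$$\theta_n=(1-\alpha_n)(k_{p_{h(n)}}^2-1)\sup_{v\in F}\|x_n-v\|^2,$$
$$C_n=\{v\in C:\|y_n-v\|^2\le\|x_n-v\|^2+\theta_n\},\qquad Q_n=\{v\in C:\langle a-x_n,x_n-v\rangle\ge0\}.$$
The Mann-type, shrinking projection and CQ schemes are, respectively,
$$x_{n+1}=y_n,\tag{M}$$
$$x_{n+1}=P_{C_1\cap\dots\cap C_n}a,\tag{SP}$$
$$x_{n+1}=P_{C_n\cap Q_n}a.\tag{CQ}$$
The last two descend from [9] and [10].

We call the data *admissible* if $\phi$ satisfies (A1)–(A4) of Section 2, the $T_i$ satisfy (1.1) with common $k$ and $\{k_n\}$, $F\neq\emptyset$, and:

- (C1) $\{\alpha_n\}$ lies in a compact subinterval of $(k,1)$;
- (C2) $r_n>0$ and $\liminf r_n>0$;
- (C3) for (M), $\sum_m(k_{p_m}-1)<\infty$; for (SP) and (CQ), $F$ is bounded.

**Theorem 1.1** ([8, Theorems 3.1, 4.3 and 5.1]). *Let $p_m=m$. For all admissible data, (M) converges weakly to a point of $F$, and (SP) and (CQ) converge strongly to $P_Fa$.*

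We ask for which schedules these conclusions hold. The answers involve the following notions, where $\mathbb T$ is the unit circle.

**Definition 1.2.** The *window* $W(m,L)$ is the block $(p_m,\dots,p_{m+L-1})$. It is *coprime* if its greatest common divisor is $1$. It *represents* the positive integer $q$ if $q=\sum_{j=0}^{L-1}c_jp_{m+j}$ with integers $|c_j|\le L$. A schedule

- satisfies $(B_q)$ if, for some $L$, $W(m,L)$ represents $q$ for all large $m$;
- is *locally coprime* if, for some $L$, $W(m,L)$ is coprime for all large $m$;
- is *rigid* if $\int|1-\lambda^{p_m}|^2\,d\mu(\lambda)\to0$ for some probability measure $\mu$ on $\mathbb T\setminus\{1\}$.

The last notion comes from ergodic theory [11], except that we allow atoms.

Our first result says that (S) converges for all asymptotically nonexpansive mappings exactly when its tails converge for plane rotations (Theorem 3.1 and Corollary 3.2). No condition on consecutive exponents is needed.

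The equilibrium step destroys this principle. For (M), some $(B_q)$ is necessary, and it is sufficient for locally coprime schedules (Theorem 3.3). The residuals always tend to zero exactly under $(B_1)$ (Theorem 3.5). The scheme (SP) works exactly for nonrigid schedules (Theorem 4.1). For (CQ) we obtain a sufficient condition (Theorem 5.1).

Some consequences, verified in Section 5, are listed below. "Yes" means for all admissible data. The column (S) concerns $k=0$ and $\alpha_n=1/2$.

| $p_m$ | (S) | (SP), (CQ) | (M) | $x_n-T_ix_n\to0$ in (M) |
|---|---|---|---|---|
| $m$, or $2^m+1$ | yes | yes | yes | yes |
| $m^d$, integer $d\ge2$ | yes | yes | yes | no |
| primes, or $\lfloor m^c\rfloor$ with noninteger $c>0$ | yes | yes | no | no |
| Fibonacci numbers $\Phi_j$, each repeated $\Phi_j^2$ times | yes | no | no | no |
| Fibonacci numbers | no | no | no | no |

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. We put $T^0=I$ and $k_0=1$. The assumptions on $\phi$ are the usual ones:

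- (A1) $\phi(x,x)=0$;
- (A2) $\phi(x,y)+\phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- (A4) each $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([12, 13, 14]).

(i) *For $x\in H$ and $r>0$, exactly one point $u=S_rx\in C$ satisfies $r\phi(u,y)+\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $S_r$ is firmly nonexpansive, and $F(S_r)=EP(\phi)$.*

(ii) *If $T$ satisfies (1.1), then its powers have a common Lipschitz constant $\Lambda\ge1$, and $F(T)$ is closed and convex.*

(iii) *Let $D\subset H$ be nonempty. If $\lim\|x_n-v\|$ exists for each $v\in D$, and all weak cluster points of $\{x_n\}$ lie in $D$, then $\{x_n\}$ converges weakly.*

**Lemma 2.2.** *Let $T$ satisfy (1.1), and let $q=\sum c_jn_j>0$, where $c_j\in\mathbb Z$ and $n_j\in\mathbb N$. Then*
$$\|x-T^qx\|\le\Lambda^2\sum|c_j|\,\|x-T^{n_j}x\|.$$

**Proof.** Put $\ell(s)=\|x-T^sx\|$. Since $\|T^sx-T^{s+t}x\|\le\Lambda\ell(t)$, we have $|\ell(s+t)-\ell(s)|\le\Lambda\ell(t)$. Starting from $0$, add the terms with positive coefficients one at a time, and then subtract the others. All intermediate sums are nonnegative, and the estimate follows. □

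**Lemma 2.3.** *Let $T$ satisfy (1.1). Suppose that $m_l\to\infty$ and that the windows $W(m_l,L)$ are coprime and represent $q$. If $z_l\in C$, $z_l\rightharpoonup z$, and $z_l-T^{p_{m_l+j}}z_l\to0$ for $0\le j<L$, then $Tz=z$.*

**Proof.** With $D=(I-T^n)z-(I-T^n)z_l$, inequality (1.1) becomes
$$(1-k)\|D\|^2\le2\langle D,z-z_l\rangle+(k_n^2-1)\|z-z_l\|^2.\tag{2.1}$$
By Lemma 2.2, $z_l-T^{sq}z_l\to0$ for each fixed $s$. Taking $n=sq$ and letting $l\to\infty$ gives
$$(1-k)\|z-T^{sq}z\|^2\le(k_{sq}^2-1)\sup_l\|z-z_l\|^2.$$
Thus $T^{sq}z\to z$, and $T^qz=z$ by continuity.

Let $d$ be the least period of $z$, and suppose that $d>1$. By coprimality, along a subsequence we have $p_{m_l+j}\equiv b\pmod d$ for fixed $j$ and fixed $b\in\{1,\dots,d-1\}$. Take $n=p_{m_l+j}$ in (2.1). Then $D\to z-T^bz$ in norm, so the right side tends to zero. Hence $T^bz=z$, a contradiction. □

The next lemma collects the estimates of [8] that do not depend on the schedule.

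**Lemma 2.4.** *For admissible data, each of (M), (SP) and (CQ) generates a bounded sequence whose weak cluster points lie in $EP(\phi)$, and*
$$x_n-T_i^{p_{h(n)+j}}x_n\to0\qquad(1\le i\le N,\ j\ge0).\tag{2.2}$$
*For (M), $\lim\|x_n-v\|$ exists for all $v\in F$. For (SP) and (CQ), $\|x_n-a\|$ is nondecreasing and*
$$\|v-x_n\|^2\le\|v-a\|^2-\|x_n-a\|^2\qquad(v\in F).\tag{2.3}$$
*The sequence generated by (SP) converges in norm.*

**Proof.** Write $V_n=T_{i(n)}^{p_{h(n)}}$. By (1.1), firm nonexpansiveness and (C1), there is $c>0$ such that, for $v\in F$,
$$\|y_n-v\|^2\le\big[1+(1-\alpha_n)(k_{p_{h(n)}}^2-1)\big]\|x_n-v\|^2-\|x_n-u_n\|^2-c\|u_n-V_nu_n\|^2.\tag{2.4}$$
For (M), this and (C3) show that $\lim\|x_n-v\|$ exists and that
$$x_n-u_n\to0,\qquad u_n-V_nu_n\to0,\qquad x_{n+1}-x_n\to0.\tag{2.5}$$

For the hybrid schemes, (2.4) gives $F\subset C_n$. Put $D_n=C\cap C_1\cap\dots\cap C_{n-1}$ for (SP), and $D_n=Q_n$ for (CQ). By induction, $x_n=P_{D_n}a$ and $F\cup\{x_{n+1}\}\subset D_n$. So (2.3) holds for every $v\in D_n$. It follows that $\|x_n-a\|$ is bounded and nondecreasing, that $x_{n+1}-x_n\to0$, and that $\theta_n\to0$. Since $x_{n+1}\in C_n$, we get $y_n-x_n\to0$, and (2.4) again gives (2.5). For (SP), every $x_m$ with $m\ge n$ lies in $D_n$, so the sequence is Cauchy.

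Now (2.2) follows from (2.5) and Lemma 2.1(ii), because the power in (2.2) is used at a time within $(j+1)N$ of $n$.

Finally, let $z$ be a weak cluster point. By (A2) and (C2),
$$\phi(y,u_n)\le r_n^{-1}\langle y-u_n,u_n-x_n\rangle\to0.$$
Hence $\phi(y,z)\le0$ for all $y\in C$, by (A4). For $z_t=ty+(1-t)z$, conditions (A1) and (A4) then give $\phi(z_t,y)\ge0$. Letting $t\downarrow0$ yields $z\in EP(\phi)$. □

We need two lemmas for the counterexamples. The first uses the classical positive kernel proof of Kronecker's theorem. Put
$$\mathcal B(m,L,\eta)=\{\lambda\in\mathbb T:|1-\lambda^{p_{m+j}}|<\eta\text{ for }0\le j<L\}.$$

**Lemma 2.5.** *Fix $L\ge1$ and $0<\eta<1$.*

(i) *If $(B_q)$ fails for every $q$, then, given finitely many nondegenerate arcs, there are arbitrarily large $m$ for which $\mathcal B(m,L,\eta)$ meets the interior of each.*

(ii) *If $(B_1)$ fails, there are arbitrarily large $m$ for which $\mathcal B(m,L,\eta)$ contains a point $\lambda$ with $|1-\lambda|\ge1$.*

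**Proof.** For a positive integer $M$, consider
$$G(\lambda)=\prod_{j=0}^{L-1}\Big|\frac{1+\lambda^{p_{m+j}}}2\Big|^{2M}.$$
Its Fourier coefficients are nonnegative and are supported on the integers $\sum c_jp_{m+j}$ with $|c_j|\le M$. Its mean is at least $\big(4^{-M}\binom{2M}M\big)^L\ge(2M+1)^{-L}$. The probability measure $\nu_{m,M}$ with density proportional to $G$ therefore satisfies
$$\nu_{m,M}\big(\mathbb T\setminus\mathcal B(m,L,\eta)\big)\le(2M+1)^L(1-\eta^2/4)^M.\tag{2.6}$$
The right side tends to zero as $M\to\infty$.

In case (i), for each $M$ there is $m=m(M)\ge M$ for which none of $1,\dots,M$ is such a combination. Otherwise $(B_{M!})$ would hold. Then $\nu_{m(M),M}$ converges weakly to normalized Lebesgue measure, and (2.6) proves (i).

In case (ii), choose $m\ge M$ for which $1$ is not such a combination. Then $\int\operatorname{Re}\lambda\,d\nu_{m,M}=0$, so $\{\operatorname{Re}\lambda\le1/2\}$ has measure at least $1/3$. This set equals $\{|1-\lambda|\ge1\}$, and (2.6) applies again. □

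The second lemma realizes a prescribed sequence of moves by the resolvents of one bifunction.

**Lemma 2.6.** *Let $T$ be a linear isometry of $H$. Let $z_n,z_n'$ lie in the closed unit ball, and put $g_n=z_n'-z_n$. Assume that*

1. *$\langle g_n,z_n'\rangle=0$ for all $n$;*
2. *$\langle g_l,z_n'\rangle\ge0$ whenever $l<n$ and $g_n\ne0$;*
3. *for each $l$, $\langle g_l,z_n'\rangle\ge0$ for all large $n$;*
4. *$\sum_n\|z_{n+1}-\frac12(I+T^{p_n})z_n'\|\le1/16$.*

*Then there are a Lipschitz convex function $f\ge0$ with $f(0)=0$, and numbers $r_n\ge1$, with the following property. For $C=H$, $N=1$, $T_1=T$, $\phi(x,y)=f(y)-f(x)$, $\alpha_n=1/2$ and $x_1=z_1$, the data are admissible and (M) satisfies $\|x_n-z_n\|\le1/8$ for all $n$.*

**Proof.** By (1), $\|g_n\|\le1$. For numbers $0<a_l\le2^{-l}$ to be chosen, let
$$f(x)=\sum_la_l\max\{0,-\langle g_l,x\rangle\}.$$
Put $r_n=1/a_n$ if $g_n\neq0$, and $r_n=1$ otherwise. Then $0\in F$, the data are admissible with $k=0$ and $k_n=1$, and $S_r=(I+r\partial f)^{-1}$.

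Let $E_n=\{l:\langle g_l,z_n'\rangle<0\}$. By (1),
$$\xi_n=-a_ng_n-\sum_{l\in E_n}a_lg_l\in\partial f(z_n').$$
Thus $S_{r_n}(z_n'+r_n\xi_n)=z_n'$, and nonexpansiveness gives
$$\sum_n\|S_{r_n}z_n-z_n'\|\le\sum_n\|z_n-z_n'-r_n\xi_n\|\le\sum_la_l\sum_{n:\,l\in E_n}r_n.$$
By (3), each inner sum has finitely many terms. By (1) and (2), each term is either $1$ or $1/a_n$ with $n<l$. So the $a_l$ can be chosen recursively to make the total at most $1/16$. Every step of (M) is nonexpansive, and adding the errors in (4) proves the claim. □

## 3. Weak convergence theorems

We begin with one mapping and no equilibrium step. The proof allows arbitrary convex combinations of powers. It uses two known ideas: passing to an ultrapower, where high powers become nonexpansive [15], and the isometric action of a nonexpansive mapping on recurrent points [16]. The additional step is to run the same iteration on those recurrent points and compare the two trajectories.

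**Theorem 3.1.** *Let $\mu_n$ be finitely supported probability vectors on $\{0,1,2,\dots\}$, and put $\hat\mu_n(\lambda)=\sum_j\mu_n(j)\lambda^j$. Suppose that*
$$\sum_n\big(1-|\hat\mu_n(\lambda)|^2\big)=\infty\qquad\text{for every }\lambda\in\mathbb T\setminus\{1\}.\tag{3.1}$$
*Let $T:C\to C$ be asymptotically nonexpansive, with $F(T)\ne\emptyset$ and $\sum_n\sum_j\mu_n(j)(k_j-1)<\infty$. Then, for every $x_1\in C$, the sequence*
$$x_{n+1}=\sum_j\mu_n(j)T^jx_n$$
*converges weakly to a fixed point of $T$.*

*Conversely, if (3.1) fails and $\mu_n(0)>0$ for all $n$, the conclusion fails for some nonexpansive mapping of the plane that has a fixed point.*

**Proof.** Let $M_n=\sum_j\mu_n(j)T^j$ and $\varepsilon_n=\sum_j\mu_n(j)(k_j-1)$. Then $M_n$ is $(1+\varepsilon_n)$-Lipschitz, and $\Pi_n=\prod_{l\ge n}(1+\varepsilon_l)\to1$. Put
$$d_n=\sum_j\mu_n(j)\|T^jx_n-x_{n+1}\|^2.$$
For $v\in F(T)$,
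$$\|x_{n+1}-v\|^2+d_n=\sum_j\mu_n(j)\|T^jx_n-v\|^2\le(1+O(\varepsilon_n))\|x_n-v\|^2.$$
Hence $\lim\|x_n-v\|$ exists and $\sum d_n<\infty$.

*Step 1. There are integers $P_n\to\infty$ with $x_n-T^{P_n}x_n\to0$.*

Fix $\eta>0$, and let $J_n=\{j\ge0:\|T^jx_n-x_{n+1}\|\le\eta\}$. Then $\mu_n(J_n)\ge1-d_n/\eta^2\ge1/2$ for large $n$. If such a set $J_n$ is a singleton $\{j\}$, then
$$|\hat\mu_n(\lambda)|\ge1-2d_n/\eta^2,\qquad\|x_{n+1}-T^jx_n\|\le2d_n/\eta.\tag{3.2}$$
The second inequality follows from $\sum_i\mu_n(i)(T^ix_n-x_{n+1})=0$.

By (3.1) and the first inequality, infinitely many $J_s$ contain two elements $j<j'$. For such $s$, with $P=j'-j$,
$$\|x_{s+1}-T^Px_{s+1}\|\le(1+\Lambda)\eta.$$
Given a large $n$, take the last such $s<n$. Then $s\to\infty$ as $n\to\infty$. By (3.2), there is $J\ge0$ with
$$\|x_n-T^Jx_{s+1}\|\le\frac{2\Lambda}\eta\sum_{l>s}d_l\to0.$$
Therefore $\limsup_n\inf_{P\ge1}\|x_n-T^Px_n\|\le\Lambda(1+\Lambda)\eta$. Since $\eta$ is arbitrary, there are $P_n\geq1$ with $x_n-T^{P_n}x_n\to0$. By Lemma 2.2, we may multiply them by integers tending to infinity sufficiently slowly.

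*Step 2. A convex set on which the iteration is affine.*

Let $x$ be a weak cluster point of $\{x_n\}$, and choose a free ultrafilter $\mathcal U$ along which $x_n\rightharpoonup x$. Let $\tilde H\supset H$ be the Hilbert ultrapower. Let $\tilde C$ be the closed convex set of classes $[w_n]$ of bounded sequences in $C$, and put $\tilde T[w_n]=[Tw_n]$. The orthogonal projection $\pi:\tilde H\to H$ sends $[w_n]$ to its weak limit along $\mathcal U$. In particular, $X=[x_n]$ satisfies $\pi X=x$.

The mapping $[w_n]\mapsto[T^{P_n}w_n]$ is nonexpansive on $\tilde C$ and commutes with $\tilde T$. Its fixed point set $K$ is therefore closed, convex and $\tilde T$-invariant. It contains $F(T)$ and, by Step 1, the point $X$.

On $K$, the mapping $\tilde T$ equals $[w_n]\mapsto[T^{P_n+1}w_n]$ and has the inverse $[w_n]\mapsto[T^{P_n-1}w_n]$. Both are nonexpansive, so $\tilde T|_K$ is a surjective isometry. Fix $v_0\in F(T)$. By polarization,
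$$\tilde TW=v_0+U(W-v_0)\qquad(W\in K),$$
where $U$ is an orthogonal operator on the closed span of $K-v_0$.

For fixed $n$, condition (3.1) shows that $\prod_{l=n}^m\hat\mu_l(\lambda)$ tends boundedly to the indicator of $\{1\}$. Apply the spectral theorem to the complexification of $U$. With $\tilde M_l=\sum_j\mu_l(j)\tilde T^j$, we obtain
$$\tilde M_m\cdots\tilde M_nW\to EW\quad\text{in norm as }m\to\infty\qquad(W\in K),\tag{3.3}$$
where $E$ is the affine orthogonal projection onto $v_0+\ker(I-U)$. In particular, $EW$ belongs to $K$ and is fixed by $\tilde T$.

*Step 3. The point $x$ is fixed.*

Let $v=\pi EX\in C$. Since $EX-v$ is orthogonal to $H$,
$$\|T^jv-v\|^2+\|v-EX\|^2=\|T^jv-EX\|^2\le k_j^2\|v-EX\|^2.$$
So $T^jv\to v$, and $v\in F(T)$. Put $R=\lim\|x_m-v\|=\|X-v\|$.

For $0<t<1$, let $W=v+t(X-v)\in K$. Then $\pi EW=v$, so $\|x_m-v\|\le\|x_m-EW\|$ for every $m$. Start the iteration at time $n$ from both $x_n$ and $W$. By (3.3),
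$$R\le\Pi_n\|x_n-W\|.$$
On the other hand,
$$\|x_n-W\|^2=\|x_n-v\|^2-2t\langle x_n-v,x-v\rangle+t^2R^2.$$
Taking limits along $\mathcal U$ gives $2\|x-v\|^2\le tR^2$. Letting $t\downarrow0$, we get $x=v$. Lemma 2.1(iii) now yields weak convergence.

*Step 4. The converse.*

Suppose that the series in (3.1) converges at some $\lambda\neq1$. Choose $n_0$ with $\prod_{n\ge n_0}|\hat\mu_n(\lambda)|>0$. On $\mathbb C$, let $T=\lambda P_B$, where $B$ is the closed unit disc. This mapping is nonexpansive and fixes only $0$.

The point $x_{n_0}$ depends continuously on $x_1$ and vanishes for $x_1=0$. It is unbounded in $x_1$, because every $\mu_n(0)$ is positive. Choose $x_1$ with $|x_{n_0}|=1$. From then on $x_{n+1}=\hat\mu_n(\lambda)x_n$, so $x_n\not\to0$. □

Since $1-|\alpha+(1-\alpha)\lambda^p|^2=\alpha(1-\alpha)|1-\lambda^p|^2$, we obtain the following.

**Corollary 3.2.** *Let $0<\alpha_n<1$, and let $p_n$ be any positive integers. The following are equivalent.*

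(a) *For every asymptotically nonexpansive $T$ with $F(T)\neq\emptyset$ and $\sum(1-\alpha_n)(k_{p_n}-1)<\infty$, and every starting point, (S) converges weakly to a fixed point.*

(b) *$\sum_n\alpha_n(1-\alpha_n)|1-\lambda^{p_n}|^2=\infty$ for every $\lambda\in\mathbb T\setminus\{1\}$.*

For $p_n=1$, condition (b) is the classical condition $\sum\alpha_n(1-\alpha_n)=\infty$ of [17]. We now restore the equilibrium step.

**Theorem 3.3.** *Let $\{p_m\}$ be a schedule.*

(i) *If it is locally coprime and satisfies $(B_q)$ for some $q$, then (M) converges weakly to a point of $F$ for all admissible data.*

(ii) *If $(B_q)$ fails for every $q$, then (M) has no weak limit for some admissible data. One can take $C=H=\ell^2$, a single linear isometry $T$, $\alpha_n=1/2$, $r_n\ge1$, and $\phi(x,y)=f(y)-f(x)$ with $f$ Lipschitz and convex.*

The construction for (ii) turns a vector through many small angles, as in Hundal's example [18]. It also replaces one projection by a long run of alternating projections, as in the constructions of Kopecká and Paszkiewicz [19]. Those examples concern the failure of norm convergence. Here the trajectory must return repeatedly to a fixed direction.

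**Proof.** (i) Choose one $L$ for both hypotheses. By (2.2) and Lemma 2.3, every weak cluster point is fixed by every $T_i$. Lemmas 2.4 and 2.1(iii) complete the argument.

(ii) Take a complex Hilbert space with orthonormal basis $v_0,v_1,\dots,e_1,e_2,\dots$, and regard it as a real space. We shall put $Te_j=e_j$ and $Tv_l=\omega_lv_l$, with $\omega_l\in\mathbb T$. For $j\ge1$, let
$$b_j=2^{-j},\qquad K_j=2^{j+4},\qquad\tau_j=\frac\pi{2K_j},\qquad\delta_j=2^{-j-6}.$$
Choose integers $R_j$ with $K_j(1+b_j^2)^{-R_j}\le\delta_j$. Define unit vectors
$$w_1=v_0,\qquad w_{j+1}=\frac{w_j+b_jv_j}{\sqrt{1+b_j^2}}.$$
Each $w_j$ is a nonnegative combination of $v_0,\dots,v_{j-1}$, and $\langle w_j,v_0\rangle\ge e^{-1/6}>4/5$.

*Step 1. Choice of the eigenvalues.*

We find the $\omega_l$, disjoint integer intervals $I_1<I_2<\cdots$, and sets $A_j\subset I_j$ of $K_jR_j$ elements that avoid the first $K_j$ elements of $I_j$, such that
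$$\sum_{n\in I_j}\max_{l<j}|1-\omega_l^{p_n}|\le\delta_j,\qquad\sum_{n\in A_j}|1+\omega_j^{p_n}|\le\delta_j.\tag{3.4}$$

Start with any nondegenerate closed arc for $\omega_0$. Suppose that $\omega_0,\dots,\omega_{j-1}$ have been confined to such arcs. Let $c_j>0$ be the normalized measure of
$$O_j=\{\lambda\in\mathbb T:|1+\lambda|<\delta_j/(K_jR_j)\},$$
and fix an integer $L\ge K_j+K_jR_j/c_j$.

Lemma 2.5(i), with $\eta=\delta_j/L$, gives an interval $I_j$ of length $L$ beyond the earlier ones. It also lets us shrink the arcs so that the first inequality in (3.4) holds throughout them.

Each map $\lambda\mapsto\lambda^{p_n}$ preserves Lebesgue measure. By averaging, some $\lambda$ satisfies $\lambda^{p_n}\in O_j$ for at least $K_jR_j$ of the last $L-K_j$ indices of $I_j$. Select $A_j$ among these indices, and confine $\omega_j$ to a small closed arc about $\lambda$. At the end, choose each $\omega_l$ in the intersection of its nested arcs.

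*Step 2. The prescribed trajectory.*

We define $z_n,z_n'$ for Lemma 2.6, starting with $z_1=e_1$. At every time not mentioned below, put $z_{n+1}=z_n'=z_n$. Stage $j$ begins at $\min I_j$, at a positive multiple of $e_j$, and lasts until stage $j+1$ begins. Write $\tau=\tau_j$, $b=b_j$, and
$$\sigma(s)=\cos s\,e_j+\sin s\,w_j,\qquad\gamma(s)=\cos s\,w_j+\sin s\,e_{j+1}.$$

*Ascent.* Use the first $K_j$ times of $I_j$, one for each $s=\tau,2\tau,\dots,\pi/2$. If $z_n=\rho\sigma(s-\tau)$, put
$$z_{n+1}=z_n'=\rho\cos\tau\,\sigma(s).$$
Then $g_n=\rho\sin\tau\,\sigma'(s)$. The ascent ends at a positive multiple of $w_j$.

*Descent.* Divide $A_j$, in order, into $K_j$ groups of $R_j$ times, one group for each $s=\tau,2\tau,\dots,\pi/2$. The group for $s$ starts at
$$\rho\gamma(s-\tau)=\rho\cos\tau\,\gamma(s)-\rho\sin\tau\,\gamma'(s).$$
Put $\nu_s=b\gamma'(s)+v_j$. At a time of this group, we have $z_n=\rho\cos\tau\,\gamma(s)-B\gamma'(s)$ with $0\le B\le\rho\sin\tau$. Let $z_n'$ be the orthogonal projection of $z_n$ onto $\nu_s^\perp$, so that
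$$g_n=\frac{bB}{1+b^2}\,\nu_s.$$
Obtain $z_{n+1}$ by deleting the $v_j$-component of $z_n'$. This replaces $B$ by $B/(1+b^2)$. At the last time of the group, also replace the remaining $B$ by zero, a change of at most $\delta_j/K_j$. The descent ends at a positive multiple of $e_{j+1}$.

Norms never increase in this construction. The coefficient $\rho$ always remains at least
$$\prod_j(\cos\tau_j)^{2K_j}\ge1-\sum_jK_j\tau_j^2=1-\frac{\pi^2}{64}>\frac34.\tag{3.5}$$

*Step 3. The hypotheses of Lemma 2.6.*

Condition (1) holds by construction. Every $z_n'$ in stage $j$ is a nonnegative combination of $e_j,w_j,v_j,e_{j+1}$.

Consider an ascent vector $\sigma'(s)=-\sin s\,e_j+\cos s\,w_j$. It has nonnegative inner product with $\sigma(t)$ for $s\le t\le\pi/2$. All points after this ascent have nonnegative coordinates and no $e_j$-component. So it has nonnegative inner product with every later $z_n'$.

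Now consider a descent vector $\nu_s$. It is orthogonal to all points $z_n'$ of its own group. A point $z_n'$ of a later group in the same stage is a nonnegative combination of $v_j$ and some $\gamma(t)$ with $s\le t\le\pi/2$, so its inner product with $\nu_s$ is nonnegative. For later stages, note that
$$\langle\nu_s,e_{j+1}\rangle=b\cos s\ge0,\qquad\langle\nu_s,w_j+bv_j\rangle=b(1-\sin s)\ge0.$$
Every point of a later stage is a nonnegative combination of $e_{j+1}$, $w_j+bv_j$ and basis vectors orthogonal to $\nu_s$. The remaining later times belong to stage $j$, are finite in number, and have $g_n=0$. This proves (2) and (3).

Outside the intervals $I_j$, the point $z_n'$ is fixed by $T$, and there is no error in (4). Within $I_j$, a $v_j$-component occurs only for $n\in A_j$. By (3.4), the $w_j$-components and the $v_j$-components each contribute at most $\delta_j/2$. Replacing $B$ by zero contributes at most $\delta_j$. Since $\sum2\delta_j<1/16$, condition (4) holds.

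*Step 4. Divergence.*

Lemma 2.6 gives admissible data with $\|x_n-z_n\|\le1/8$. At the beginning of each stage, $\langle z_n,v_0\rangle=0$. After each ascent, $\langle z_n,v_0\rangle>3/5$. Thus $\langle x_n,v_0\rangle$ has no limit. □

**Corollary 3.4.**

(a) *For a locally coprime schedule, (M) converges weakly to a point of $F$ for all admissible data if and only if $(B_q)$ holds for some $q$.*

(b) *For a nondecreasing schedule with $\liminf p_m/m=0$, (M) has no weak limit for some admissible data.*

**Proof.** Part (a) is immediate. In (b) there are arbitrarily long constant runs arbitrarily far out. A constant window whose value exceeds $q$ cannot represent $q$. □

So, among nondecreasing schedules, the linear growth of the exponents in [8] cannot be lowered.

**Theorem 3.5.** *For any schedule, the following are equivalent.*

(a) *For all admissible data, (M) satisfies $\|x_n-T_ix_n\|\to0$ for each $i$.*

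(b) *Condition $(B_1)$ holds.*

*In that case (M) also converges weakly to a point of $F$.*

**Proof.** By (2.2) and Lemma 2.2, (b) implies (a). Condition $(B_1)$ also implies local coprimality, so Theorem 3.3(i) gives the last assertion.

Suppose that $(B_1)$ fails. Keep the space and the numbers $K_j,\tau_j,\delta_j$ from the proof of Theorem 3.3, and put $\omega_0=1$. By Lemma 2.5(ii), there are intervals $I_1<I_2<\cdots$ of lengths $2K_j$, and points $\omega_j\in\mathbb T$, with
$$|1-\omega_j|\ge1,\qquad\sum_{n\in I_j}|1-\omega_j^{p_n}|\le\delta_j.$$
Define $T$ as before. During $I_j$, perform the ascent twice: first from $e_j$ to $v_j$, and then from $v_j$ to $e_{j+1}$. At all other times stay still.

Each ascent leaves a basis vector that never reappears, so the verification for ascents gives conditions (1)–(3) of Lemma 2.6. The errors in (4) total at most $\sum\delta_j/2$. By (3.5), after the first ascent in $I_j$ we have $z_n=\rho v_j$ with $\rho>3/4$. At these times the sequence given by Lemma 2.6 satisfies $\|x_n-Tx_n\|\ge\frac34-\frac28=\frac12$. □

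## 4. Strong convergence theorems

**Theorem 4.1.** *Let $\{p_m\}$ be a schedule. Then (SP) converges strongly to $P_Fa$ for all admissible data if and only if the schedule is not rigid. If it is rigid, there are admissible data, with $\phi=0$ and one linear asymptotically nonexpansive mapping, for which both (SP) and (CQ) stay at a point outside $F$.*

**Proof.** Suppose that the schedule is not rigid. By Lemma 2.4, $x_n\to z\in EP(\phi)$ and $T_i^{p_m}z\to z$ for each $i$. Fix $T=T_i$ and put $z_j=T^jz$. This orbit is bounded, since $T$ is uniformly Lipschitz and has a fixed point.

Let LIM be a Banach limit. The function $s\mapsto\operatorname{LIM}_j\langle z_{j+|s|},z_j\rangle$ is positive definite on $\mathbb Z$. Herglotz's theorem gives a finite positive measure $\nu$ on $\mathbb T$ with
$$\int|1-\lambda^s|^2\,d\nu=\operatorname{LIM}_j\|z_{j+s}-z_j\|^2\le\Lambda^2\|T^sz-z\|^2\qquad(s\ge1).$$
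Taking $s=p_m$ and using nonrigidity, we see that $\nu$ is concentrated at $1$. Taking $s=1$ then gives $\inf_j\|z_{j+1}-z_j\|=0$. But for every $j$,
$$\|Tz-z\|=\lim_m\|z_{p_m+1}-z_{p_m}\|\le\Lambda\|z_{j+1}-z_j\|.$$
Hence $z\in F$. By (2.3), $\|z-a\|\le\|P_Fa-a\|$, so $z=P_Fa$.

Now let $\mu$ witness rigidity. Take $C=H=L^2(\mu;\mathbb C)$, regarded as a real space, and let $T$ be multiplication by $\lambda$. Put $\phi=0$, $a=1$, $\alpha_n=1/2$ and $r_n=1$. Then $F=\{0\}$, and $\epsilon_m=\|a-T^{p_m}a\|^2\to0$. The constants
$$k_n=\big(1+\sup\{\epsilon_m:p_m\ge n\}\big)^{1/2}$$
decrease to $1$ and satisfy (1.1) with $k=0$. If $x_n=a$, then
$$\|y_n-a\|^2=\epsilon_n/4\le(k_{p_n}^2-1)/2=\theta_n.$$
Thus $a\in C_n\cap Q_n$. By induction, both schemes stay at $a$.

These constants can even be made the exact Lipschitz constants of the powers. Add as a direct summand the weighted shift $e_j\mapsto(k_{j+1}/k_j)e_{j+1}$, $j\ge0$. Its $n$-th power has norm $k_n$, it fixes only zero, and it does not affect the trajectory from $(a,0)$. □

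## 5. The CQ method and examples

The scheme (M) needs a bounded relation in every late window. For (CQ), infinitely many good windows suffice.

**Theorem 5.1.** *Let $\{p_m\}$ be a schedule. Suppose that, for some $q$ and $L$, infinitely many windows $W(m,L)$ are coprime and represent $q$. Then (CQ) converges strongly to $P_Fa$ for all admissible data.*

**Proof.** Choose $n_l\to\infty$ such that each $W(h(n_l),L)$ is one of these windows and $x_{n_l}\rightharpoonup z$. By Lemmas 2.3 and 2.4, $z\in F$. Since $\|x_n-a\|$ is nondecreasing,
$$\lim_n\|x_n-a\|\ge\|z-a\|\ge\|P_Fa-a\|.$$
Now apply (2.3) with $v=P_Fa$. □

By Theorem 4.1, such a schedule is not rigid. Considering point masses, we see that a nonrigid schedule satisfies Corollary 3.2(b) with $\alpha_n=1/2$. These implications and the next examples give the table in Section 1.

**Example 5.2.** The schedules $m$ and $2^m+1$ satisfy $(B_1)$, since $p_{m+1}-p_m=1$ for the first and $2p_m-p_{m+1}=1$ for the second.

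Let $p_m=m^d$ with $d\ge2$. Consecutive terms are coprime and the $d$-th difference is $d!$, so (M) converges weakly. If $(B_1)$ held, one coefficient vector would work for infinitely many $m$, giving a polynomial identity $\sum c_j(m+j)^d=1$. Then $\sum c_jj=0$ and $\sum c_jj^d=1$, which is impossible modulo $2$. Thus (M) always converges weakly, although its residuals need not tend to zero.

**Example 5.3.** Let $p_m$ be the $m$-th prime. Zhang [20] proved that $\liminf(p_{m+1}-p_m)<\infty$, so Theorem 5.1 applies.

Given $q$ and $L$, choose a prime $D>\max\{q,2L^2+1\}$. There is a nonzero residue $b$ with $cb\not\equiv q\pmod D$ for all $|c|\le L^2$. By Shiu's theorem [21], every reduced residue class contains arbitrarily long strings of consecutive primes. A window of length $L$ in the class $b$ does not represent $q$. Hence every $(B_q)$ fails.

**Example 5.4.** Let $p_m=\lfloor m^c\rfloor$, where $c>0$ is not an integer. For $c<1$, Corollary 3.4(b) and Theorem 5.1 apply directly.

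For $c>1$, put $d=\lfloor c\rfloor$ and fix an integer $D\ge1$. The vectors $\big(\binom cjm^{c-j}/D\big)_{0\le j\le d}$ are equidistributed modulo $1$, by Weyl's criterion and [22, Chapter 1, Theorem 3.5]. Fix $L$ and real numbers $s,t$. By Taylor's formula, there are arbitrarily large $m$ such that $(m+j)^c$ is as close as we wish to $DQ(j)+s+tj$ for $0\le j\le L$. Here $Q$ is an integer polynomial of degree at most $d$ that depends on $m$.

The choice $s=1/2$, $t=0$ gives arbitrarily long windows divisible by $D$. So every $(B_q)$ fails. The choice $D=1$, $L=d+1$ and $s+tj=(j+\frac12)/(d+1)$ gives infinitely many windows whose $(d+1)$-th difference is $1$. So Theorem 5.1 applies.

**Example 5.5.** Let $\Phi_j$ be the Fibonacci numbers, and let $\lambda=e^{\pi i(1+\sqrt5)}$. Then $|1-\lambda^{\Phi_j}|$ decays geometrically. Thus $\{\Phi_j\}$ is rigid and violates Corollary 3.2(b), although consecutive terms are coprime.

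Now repeat each $\Phi_j$ exactly $\Phi_j^2$ times. This schedule is still rigid, and its long constant runs exclude every $(B_q)$. If $\sum_m|1-\omega^{p_m}|^2<\infty$ for some $\omega\in\mathbb T$, then $\Phi_j|1-\omega^{\Phi_j}|\to0$. Since $\Phi_{j-1}\Phi_{j+1}-\Phi_j^2=\pm1$,
$$|1-\omega|\le\Phi_{j-1}|1-\omega^{\Phi_{j+1}}|+\Phi_j|1-\omega^{\Phi_j}|\to0.$$
So $\omega=1$, and Corollary 3.2(b) holds with $\alpha_n=1/2$.

**Remark 5.6.** Four questions are not settled here.

1. Theorem 3.1 is proved only for $k=0$.
2. Theorem 3.3 does not cover schedules that satisfy some $(B_q)$ but are not locally coprime.
3. The counterexamples for (M) use unbounded $r_n$, as (C2) permits. The criteria may differ for bounded $r_n$.
4. For (CQ), nonrigidity is necessary and the hypothesis of Theorem 5.1 is sufficient, but we do not know the exact condition.
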